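# On the Limiting Integrality Gap of Sherali-Adams Relaxations for Hypergraph Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard linear program for matchings in $k$-uniform hypergraphs has integrality gap at most $k-1+\frac1k$. Chan and Lau showed that a gap of $k-2$ can survive a linear number of rounds of the Sherali-Adams hierarchy. We ask what the gap converges to as the number of rounds grows. For hypergraphs without repeated hyperedges, we show that the hierarchy saves one vertex per hyperedge:

- For every $k\ge3$ and $\epsilon>0$, a constant number of rounds brings the unweighted gap down to $k-2+\frac1{k-1}+\epsilon$. The bound holds even against a matching that is only locally optimal.
- For $k\ge5$ the same gap holds with arbitrary nonnegative weights, and one explicit family of constraints suffices.
- These bounds are tight when $k=3$ or a projective plane of order $k-2$ exists. In particular, the limit is exactly $3/2$ for unweighted 3-set packing and unweighted 3-dimensional matching.

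## 1 Introduction

A matching in a hypergraph is a set of pairwise disjoint hyperedges. Finding a largest matching in a $k$-uniform hypergraph, also called $k$-set packing, is a basic test of linear programming methods. The standard relaxation has integrality gap at most $k-1+\frac1k$, and projective planes of order $k-1$ attain this value [Fur81, FKS93].

A projective plane is a small obstruction, and the Sherali-Adams hierarchy [SA90] removes all small obstructions. For graphs this is enough: Mathieu and Sinclair [MS09] proved that the gap tends to 1 as the number of rounds grows. For hypergraphs, Chan and Lau [CL12] proved two contrasting results. Local constraints reduce the unweighted gap for $k=3$ from $7/3$ to $2$. Yet there are $k$-uniform hypergraphs on which the gap is still at least $k-2$ after a linear number of rounds.

In this paper we ask where the hierarchy stops. To our knowledge the limiting gap was not known for any $k\ge3$. The hard instances of [CL12] are $(k-1)$-uniform hypergraphs in disguise: each hyperedge is copied many times, and every copy receives a new vertex. We prove that, in the limit, no hypergraph has a larger gap than the standard bound for $(k-1)$-uniform hypergraphs. This is an analysis of the hierarchy, and it does not improve the known approximation ratios for set packing.

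**1.1 Our Results.** Throughout, $H=(V,E)$ is $k$-uniform and has no repeated hyperedges. This assumption is necessary, since the hierarchy gains almost nothing on a projective plane whose lines are repeated many times. We write $x(F)=\sum_{e\in F}x_e$, and $\delta(v)$ is the set of hyperedges containing $v$. The standard relaxation is

$$\text{(LP)}\qquad \max\ x(E)\quad\text{subject to}\quad x(\delta(v))\le1\ \ \forall v\in V,\qquad x\ge0 .$$

Its feasible solutions are called *fractional matchings*. A matching $M$ is *$r$-local optimal* if every matching $O$ with $|O|\le r$ meets at least $|O|$ hyperedges of $M$. Maximum matchings have this property, and for fixed $r$ local search finds such a matching in polynomial time.

**Theorem 1.1.** *For every $k\ge3$ and $\epsilon>0$ there is an $r$ with the following property. In a $k$-uniform hypergraph without repeated hyperedges, every solution $x$ of the $r$-round Sherali-Adams relaxation and every $r$-local optimal matching $M$ satisfy*
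$$x(E)\le\Big(k-2+\frac1{k-1}+\epsilon\Big)|M| .$$

For $k=3$ this improves the bound 2 of [CL12] to $\frac32+\epsilon$.

For larger $k$ we can allow weights and name the constraints that matter. An *$r$-near-star* is an intersecting family of hyperedges in which all but fewer than $r$ members share a vertex. The *$r$-near-star LP* adds to (LP) the constraint $x(K)\le1$ for every such family $K$. These constraints are implied by $r$ rounds of the hierarchy.

**Theorem 1.2.** *For every $k\ge5$ and $\epsilon>0$ there is an $r$ such that the $r$-near-star LP, and hence the $r$-round Sherali-Adams relaxation, has integrality gap at most $k-2+\frac1{k-1}+\epsilon$ for all nonnegative weights on $k$-uniform hypergraphs without repeated hyperedges.*

Together with the instances of [CL12], these bounds determine the limit.

**Theorem 1.3.** *Suppose that $k=3$ or that a projective plane of order $k-2$ exists. As $r\to\infty$, the worst unweighted gap of the $r$-round relaxation on $k$-uniform hypergraphs without repeated hyperedges converges to exactly $k-2+\frac1{k-1}$. If $k\ge5$, so does the worst weighted gap. If $k=3$, the unweighted limit is $3/2$ also for 3-partite hypergraphs.*

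**1.2 Techniques.** The hierarchy can condition on hyperedges of large value, but it has little control over many hyperedges of tiny value. We first cut the hyperedges into *pieces*, which are their maximal subsets carrying substantial fractional value. A hyperedge of large value is a single piece. Every other hyperedge has pieces of size at most $k-1$, and this is where one vertex is saved. Pieces play the role of sunflower cores in the classical $\Delta$-system method.

The difficulty is that the two kinds of hyperedges interact, and need different arguments. To combine them we need a local explanation of the Füredi-Kahn-Seymour bound. It is provided by an inequality for intersecting families: if the fractional value of the family is close to the maximum, then its members must overlap substantially, and so they have small neighbourhoods.

For Theorem 1.1, we gradually replace the hyperedges of $M$ by pieces while preserving a form of local optimality. We then charge the fractional solution to the resulting sets. The charging runs the layering argument of Hurkens and Schrijver [HS89] inside the local distributions of the hierarchy. It also uses the split of [CL12] into hyperedges that meet one member of the matching and hyperedges that meet several.

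For Theorem 1.2, we build a random matching of pieces in which distant choices are independent. Its analysis starts from the counting idea in the fractional version of Reed's bound [MR02], and uses powers of weights in the spirit of [Ber00]. A theorem of Kahn [Kahn96] then assembles the pieces into hyperedges.

**1.3 Related Work.** Relaxations outside the Sherali-Adams hierarchy can do much better for large $k$. Chan and Lau [CL12] obtained the unweighted gap $\frac{k+1}2$ from the constraints of all intersecting families, and the same gap is reached by Chvátal-Gomory rounds [ST10, EFRW26]. Hajiaghayi and Mittal [HM26] obtained $(\frac14+o(1))k$ from a neighbourhood relaxation, and proved a matching hardness result. For the unweighted problem, local search gives the ratios $\frac k2+\epsilon$ [HS89] and $\frac{k+1}3+\epsilon$ [Cyg13], relative to the integral optimum.

The closest combinatorial work concerns a conjecture of Alon and Kim [AK97]. It states that a $k$-uniform hypergraph of large maximum degree $D$, in which two hyperedges share at most $t$ vertices, has chromatic index at most $(t-1+\frac1t+\epsilon)D$. They proved it for intersecting hypergraphs. After progress in [FHK26], a proof was given in a recent preprint of Qiao, Lu and Song [QLS26]. With $t=k-1$ it yields our constant for fractional matchings whose nonzero values all equal a tiny $1/D$, and we claim no novelty for that case. It does not cover hyperedges of large value, for which the bound fails for (LP) and the hierarchy is needed. Our proofs do not use it.

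## 2 Sherali-Adams Relaxations and Intersecting Families

From now on we put
$$t=k-1,\qquad \rho=t-1+\frac1t=k-2+\frac1{k-1},$$
and we assume $0<\epsilon\le\frac14$. The notation $O(\cdot)$ hides factors depending only on $k$.

**2.1 Sherali-Adams Relaxations.** Let $X_e$, $e\in E$, be variables with $X_e^2=X_e$, and let $X_{I,J}=\prod_{e\in I}X_e\prod_{e\in J}(1-X_e)$. A solution of the $r$-round relaxation is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $r+1$, with $\tilde{\mathbb E}[1]=1$, such that
$$\tilde{\mathbb E}[X_{I,J}]\ge0,\qquad \tilde{\mathbb E}\big[(1-X(\delta(v)))X_{I,J}\big]\ge0$$
for all $v$ and all disjoint $I,J$ with $|I\cup J|\le r$. We write $x_e=\tilde{\mathbb E}[X_e]$. Our upper bounds use the hierarchy only through the following standard fact.

**Lemma 2.1.** *Let $F\subseteq E$ with $|F|<r$. Let $Q=g_0+\sum_eg_eX_e$, where $g_0$ and all $g_e$ are functions of the variables in $F$. If $Q(z)\ge0$ for every fractional matching $z$ that is integral on $F$, then $\tilde{\mathbb E}[Q]\ge0$.*

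*Proof.* The polynomials $Y=X_{I,F\setminus I}$, $I\subseteq F$, sum to 1. For each of them, the numbers $\tilde{\mathbb E}[YX_e]$ are nonnegative, and their sum over any $\delta(v)$ is at most $\tilde{\mathbb E}[Y]$. So $\tilde{\mathbb E}[Y]=0$ implies $\tilde{\mathbb E}[YQ]=0$. Otherwise $z_e=\tilde{\mathbb E}[YX_e]/\tilde{\mathbb E}[Y]$ is a fractional matching that equals 1 on $I$ and 0 on $F\setminus I$, and $\tilde{\mathbb E}[YQ]=\tilde{\mathbb E}[Y]\,Q(z)\ge0$. $\square$

For example, let $K$ be an $r$-near-star, and let $F$ consist of its members that miss the shared vertex. If $z$ equals 1 on a member of $F$, it vanishes on the rest of $K$. If $z$ vanishes on $F$, the degree constraint gives $z(K)\le1$. Hence $x(K)\le1$.

We now recall the instances of [CL12]. Take a projective plane of order $t-1$, or a triangle if $t=2$. Replace each of its $t^2-t+1$ lines by $q$ copies, and add a new vertex to each copy. The resulting hypergraph is intersecting. Put $x_e=1/(tq+r)$, and let $\tilde{\mathbb E}$ vanish on monomials of degree at least two. The constraints with $I=\emptyset$ follow from $x(J\cup\delta(v))\le1$. Each remaining constraint has left side $x_e$ or $0$. The gap is therefore at least $(t^2-t+1)q/(tq+r)$, which tends to $\rho$ as $q\to\infty$.

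For $k=3$ the example is 3-partite: place the corners of the triangle in different parts, and each new vertex in the part that its side misses. Thus Theorem 1.3 follows from Theorems 1.1 and 1.2.

**2.2 Pieces.** For a nonempty vertex set $S$, let $x_S=\sum_{e\supseteq S}x_e$, as in the kernel LP of [CL12]. Since hyperedges are not repeated, this agrees with $x_e$ when $S=e$.

**Lemma 2.2.** *For every function $f:(0,1]\to(0,1]$ there is a finite set $T\subset(0,1]$, depending only on $k,\epsilon,f$, with the following property. For every fractional matching $x$ there are $\tau\in T$ and $E'\subseteq E$ with $x(E\setminus E')\le\epsilon x(E)$, such that each $e\in E'$ has a family of disjoint nonempty subsets, its pieces, satisfying the following with $\sigma=f(\tau)$.*

1. *Every piece $C$ has $x_C\ge\tau$.*
2. *If $C$ is a piece of $e$ and $u\in e\setminus C$, then $x_{C\cup\{u\}}<\sigma$.*
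3. *If $u\in e$ lies in no piece of $e$, then $u$ lies in no piece at all, and $x_{\{u\}}<\sigma$.*
4. *There are at most $2^kx(E)/\tau$ distinct pieces, and each vertex lies in at most $2^k/\tau$ of them.*

*Proof.* Let $\tau_1=1$ and $\tau_{i+1}=\min\{f(\tau_i),\ \epsilon\tau_i^2/(2k4^k)\}$. A given hyperedge has a subset $S$ with $\tau_{i+1}\le x_S<\tau_i$ for at most $2^k$ indices $i$. So for some $i\le\lceil2^{k+1}/\epsilon\rceil$, the hyperedges with such a subset have total value at most $\epsilon x(E)/2$. Delete them and put $\tau=\tau_i$.

Call $S$ *dense* if $x_S\ge\tau$, where $x_S$ always refers to the original hypergraph. By double counting, the dense sets satisfy the bounds in item 4. Hence there are at most $k4^kx(E)/\tau^2$ intersecting pairs of dense sets. Delete every hyperedge containing such a pair $S,S'$ with $x_{S\cup S'}<\tau_{i+1}$. This costs at most $\epsilon x(E)/2$.

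In a remaining hyperedge, every subset $S$ is dense or has $x_S<\tau_{i+1}\le\sigma$, and the union of two intersecting dense subsets is dense. The maximal dense subsets are therefore disjoint, and we take them as the pieces. $\square$

We call a quantity *bounded* if it is at most a function of $k,\epsilon,\tau$. These functions never involve $\sigma$. So we may choose $f$ to make $\sigma$ as small as needed in terms of them. Afterwards we choose $r$ larger than all of them, for every $\tau\in T$.

The vertices in item 3 are *loose*. A hyperedge of $E'$ is *heavy* if it is its own piece, and *light* otherwise. A set is *full* if it has $k$ vertices, and *short* if it has fewer.

For a piece $C$, let $E_C$ be the set of hyperedges having $C$ as a piece, and let $y_C=x(E_C)$. Then $y$ is a fractional matching on the pieces. For a vertex set $S$, let $d(S)\le|S|$ be the total $y$-value of the pieces meeting $S$. By item 2, every vertex set $U$ satisfies
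$$x\big(\{e\in E_C:(e\setminus C)\cap U\ne\emptyset\}\big)\le\sigma|U|. \tag{2.1}$$

**2.3 Intersecting Families.** Let $K$ be an intersecting family of nonempty sets of size at most $t$, and let $z$ be a fractional matching on $K$. The *excess* of $C\in K$ is
$$\mathrm{ex}(C)=(t-|C|)z_C+\sum_{C'\in K}z_{C'}\big(|C\cap C'|-1\big).$$
The next lemma strengthens Füredi's bound $z(K)\le\rho$ [Fur81].

**Lemma 2.3.** *Let $t\ge3$ and $\omega=z(K)>0$, and let $\eta=\frac1\omega\sum_Cz_C\,\mathrm{ex}(C)$. Then $0\le\mathrm{ex}(C)\le t-\omega$ for all $C\in K$. Moreover $\omega\le\rho$, and*
$$\eta\ge t-\rho-c(\rho-\omega),\qquad\text{where } c=\frac{t+1}{t^2-t-1}.$$

*Proof.* Pad every set to size $t$ with new vertices of its own. This does not change any excess. Let $\ell_v\le1$ be the total value of the sets containing $v$, and $\ell_{uv}$ that of the sets containing both $u$ and $v$. Then $\sum_{v\in C}\ell_v=\omega+\mathrm{ex}(C)$, which gives the first assertion. We claim that
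$$(t+1)\,\omega\le(t^2-t-1)\,\eta+2t. \tag{2.2}$$

This is clear if $\omega\le1$, so let $\omega>1$. Put $s=\omega+\eta$, so that $\sum_v\ell_v^2=\omega s$. Define $\pi\le1$ by $\sum_v\ell_v^3=\pi\omega s$. Summing over ordered pairs of distinct vertices, we have
$$\begin{aligned}
\sum\ell_{uv}^2&=\sum_{C,C'}z_Cz_{C'}|C\cap C'|\big(|C\cap C'|-1\big)\le t\omega\eta,\\
\sum\ell_{uv}\ell_u\ell_v&=\sum_Cz_C\Big(\sum_{v\in C}\ell_v\Big)^2-\sum_v\ell_v^3\ \ge\ \omega s(s-\pi),\\
\sum\ell_u^2\ell_v^2&=\omega^2s^2-\sum_v\ell_v^4\ \le\ \omega s(\omega s-\pi^2).
\end{aligned}$$
The last two bounds use the Cauchy-Schwarz inequality. Applying it once more, to these three sums, gives $s(s-\pi)^2\le t\eta(\omega s-\pi^2)$.

The derivative of $(s-\pi)^2/(\omega s-\pi^2)$ in $\pi$ has the sign of $\pi-\omega$, which is negative on $[0,1]$. So we may replace $\pi$ by 1, obtaining $(s-1)^2\le t\eta(\omega-1/s)$. Two applications of the arithmetic-geometric mean inequality give
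$$2(s-1)\le t\eta+\omega-\frac1s\le t\eta+\omega-\frac2t+\frac s{t^2}.$$
Substituting $s=\omega+\eta$, rearranging, and multiplying by $t^2/(t-1)$ proves (2.2).

Equality holds in (2.2) at $(\omega,\eta)=(\rho,t-\rho)$, so (2.2) is the stated lower bound on $\eta$. Together with $\eta\le t-\omega$, it gives $\omega\le\rho$. $\square$

The near-star constraints let us apply this when heavy hyperedges are also present.

**Lemma 2.4.** *Let $x$ satisfy the $r$-near-star constraints, where $r>k/\tau$. Let $K$ be an intersecting family of pieces with values $0\le y'_C\le y_C$, and let $h$ be the total $y'$-value of its full members. Then $h\le1$. On the short members, $y'=(1-h)z$ for some fractional matching $z$, and*
$$d(C)\le t-(1-h)\,\mathrm{ex}(C),$$
*where the excess is taken with respect to $z$ and the short members of $K$.*

*Proof.* The full members of $K$ are hyperedges of value at least $\tau$ that pairwise intersect, so there are at most $k/\tau$ of them. Fix a vertex $v$, and add to them the disjoint families $E_C$ for all short $C\in K$ containing $v$. The result is an $r$-near-star. Hence $h\le1$, and the short members containing $v$ have $y'$-value at most $1-h$. This defines $z$, where we take $z=0$ if $h=1$.

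Finally, summing the constraints of $y$ over the vertices of $C$ counts each piece $C'$ exactly $|C\cap C'|$ times. So
$$d(C)\le|C|-\sum_{C'\in K\text{ short}}y'_{C'}\big(|C\cap C'|-1\big),$$
and this is at most $t-(1-h)\,\mathrm{ex}(C)$ because $y'_C\le1$. $\square$

## 3 Integrality Gaps for the Unweighted Problem

In this section we prove Theorem 1.1. Let $\nu=|M|$. Since $M$ is maximal, $x(E)\le k\nu$. Apply Lemma 2.2, and put $L=\lceil1/\epsilon\rceil$ and $\gamma=\epsilon\tau/2^k$. We first transform $M$ into a family of $\nu$ sets that admits few improvements. We then charge the fractional solution to these sets, about $\rho$ to each.

**3.1 Frames.** A *frame* $N$ is a family of $\nu$ pairwise disjoint nonempty vertex sets of size at most $k$, called its *members*. For a set, or a family of sets, $O$, let $N(O)$ be the set of members that it meets. The frame *blocks* a family of sets *up to $s$* if $|N(O)|\ge|O|$ for every matching $O$ of at most $s$ sets from the family. Thus $M$ is a frame that blocks $E$ up to $r$.

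Given a frame, we measure distances in the graph that joins two vertices when they lie in a common piece or a common member. This graph has bounded degree. The distance between two sets is the least distance between their vertices. A set *lies within distance $D$* of $S$ if all its vertices do.

An *exchange* is a matching $P$ of pieces with $|P|=|N(P)|$; it may be empty. Its *span* is the union of the sets in $P$ and $N(P)$. We need three more definitions, all relative to $N$.

- An exchange $P$ *clears* a piece $C$ if it consists of heavy hyperedges disjoint from $C$, its span lies within distance $2L$ of $C$, and $N(C)\subseteq N(P)$. If such a $P$ exists, $C$ is *clearable*.
- A light hyperedge $e\in E_C$ is an *extension* of $C$ if its other pieces are clearable, its pieces have pairwise distances greater than $4L$, and none of its loose vertices lies in a member.
- A short piece is *live* if its extensions have total value at least $\gamma$.

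Live pieces behave like hyperedges, in the following sense.

**Lemma 3.1.** *There is a bounded $B$ such that the following holds when $\sigma$ is small enough in terms of $k,\epsilon,\tau,s$. If $N$ blocks $E$ up to $Bs$, then it blocks the family of all hyperedges and live pieces up to $s$.*

*Proof.* Let $O$ be a matching of at most $s$ hyperedges and live pieces. We remove its live pieces one at a time, without decreasing $|O|-|N(O)|$.

Let $C\in O$ be live, and let $U$ be the set of vertices within distance $2L$ of the sets in $O$. The size of $U$ is at most a function of $k,\epsilon,\tau,s$, so $\sigma|U|<\gamma$. By (2.1), some extension $e$ of $C$ has $(e\setminus C)\cap U=\emptyset$. Replace $C$ by $e$, and add exchanges $P_1,P_2,\dots$ that clear the other pieces of $e$.

By the choice of $U$, these exchanges avoid the old sets. By the distances between the pieces of $e$, each exchange avoids the other exchanges and the other pieces. It also avoids the piece that it clears, and all loose vertices. So we still have a matching. Its size has grown by $\sum|P_i|$, and every newly met member lies in some $N(P_i)$.

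Each step adds a bounded number of sets. We therefore end with a matching of at most $Bs$ hyperedges, to which the hypothesis applies. $\square$

Define a potential by $\phi(S)=k$ for full sets and $\phi(S)=d(S)\le k-1$ for short sets, and extend it additively to families. A member $S$ is *improvable* if some exchange $P$ of heavy hyperedges and live pieces has its span within distance $2L+1$ of $S$, and satisfies $\phi(P)\le\phi(N(P))-\epsilon$.

**Lemma 3.2.** *Let $s^*$ be bounded. If $\sigma$ is small enough and $r$ is large enough, there is a frame with at most $\epsilon\nu$ improvable members that blocks the family of all hyperedges and its live pieces up to $s^*$.*

*Proof.* Start with $N=M$. If more than $\epsilon\nu$ members are improvable, greedily choose at least $\epsilon\nu/B_1$ of them at pairwise distances greater than $4L+2$, where $B_1$ is bounded. Their exchanges $P_i$ have disjoint spans. Replacing each $N(P_i)$ by $P_i$ gives a frame $N'$ with $\phi(N')\le\phi(N)-\epsilon^2\nu/B_1$. Repeat this step. Since $0\le\phi(N)\le k\nu$, the process stops after at most $kB_1/\epsilon^2$ steps.

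We claim that, for a bounded $B_2$, if $N$ blocks the hyperedges and its live pieces up to $B_2s$, then $N'$ blocks $E$ up to $s$. Let $O$ be a matching of at most $s$ hyperedges. Let $J$ be the set of indices $i$ such that $O$ meets a member of $N(P_i)$, so that $|J|\le ks$. Suppose that $O$ meets $n_1$ sets of $\bigcup_{i\in J}P_i$, and $n_2$ members that were not replaced. Add to $O$ the sets of $\bigcup_{i\in J}P_i$ that it does not meet. The resulting matching $O'$ has size at most $B_2s$, and
$$|O|-n_1+\sum_{i\in J}|P_i|=|O'|\le|N(O')|\le n_2+\sum_{i\in J}|P_i|.$$
Thus $|O|\le n_1+n_2\le|N'(O)|$, proving the claim.

By the claim and Lemma 3.1, each step divides the blocking parameter by at most $BB_2$. The number of steps is bounded independently of $\sigma$. So a bounded initial parameter suffices, including for a last application of Lemma 3.1 to the final frame. $\square$

Fix this frame $N$, with $s^*$ large enough for the bounded matchings used below. Obtain $E''$ from $E'$ by deleting:

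- the hyperedges with a loose vertex in a member;
- the hyperedges with two pieces at distance at most $4L$;
- the extensions of pieces that are not live.

The first class has value at most $k\nu\sigma$. By (2.1) and the bound on the number of pieces, the second has value at most $\epsilon x(E)$ when $\sigma$ is small. By the choice of $\gamma$, so does the third. Hence
$$x(E\setminus E'')=O(\epsilon\nu).\tag{3.1}$$

If $e\in E''$ meets a member $S$, then exactly one piece of $e$ meets $S$, and we denote it by $C(e,S)$. Moreover:

> $(\ast)$ If $C$ is a piece of $e\in E''$ and all other pieces of $e$ are clearable, then $C$ is heavy or live.

**3.2 The Charging Argument.** For a 0/1 assignment to the variables, let $O$ be the set of heavy hyperedges of value 1. Put $A_0=\emptyset$. Obtain $A_{i+1}$ from $A_i$ by adding every full member $S$ for which some $o\in O$ has $N(o)\setminus A_i=\{S\}$. When $S$ is added, let $o_S$ be the first such $o$ in a fixed order.

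For $i\le L$, whether $S\in A_i$, and if so the choice of $o_S$, depends on a bounded number of variables near $S$. Lemma 2.1, applied to each member, gives $\sum_{i<L}\tilde{\mathbb E}|A_{i+1}\setminus A_i|\le\nu$. Fix $j<L$ with
$$\tilde{\mathbb E}\,|A_{j+1}\setminus A_j|\le\epsilon\nu. \tag{3.2}$$
Write $A=A_j$, and call its members *absorbed*.

Let $e\in E''$ and $S\in N(e)$. We say that $e$ is *tied* to $S$ if $C(e,S)$ is heavy or live and $N(C(e,S))\setminus A=\{S\}$. The payment $p(S,e)$ is defined as follows.

| Member $S$ | $p(S,e)=1$ if | Otherwise $p(S,e)$ is |
|---|---|---|
| absorbed | $e=o_S$ | $0$ if $k=3$, and $4/9$ if $k\ge4$ |
| full, not absorbed | $e$ is tied to $S$ | $1/2$ |
| short, $k=3$ | $e$ is tied to $S$ | $1/2$ |
| short, $k\ge4$ | $N(e)=\{S\}$ | $5/9$ |

All payments of a fixed member $S$ depend on a single bounded set of variables near $S$, so Lemma 2.1 applies to them. In each application, $F$ is a bounded set of heavy hyperedges that contains the relevant variables and all heavy hyperedges meeting the members in question. Given a fractional matching $z$ that is integral on $F$, we evaluate the definitions above with the matching $O=\{o\in F:z_o=1\}$.

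We use one construction repeatedly. For a family $\mathcal C$ of one or two pieces, let $\mathcal S$ be the smallest set of members that contains $N(\mathcal C)\cap A$, and contains $N(o_S)$ whenever it contains $S$. Put
$$P(\mathcal C)=\{o_S:S\in\mathcal S\}.$$
Apart from $S$, the hyperedge $o_S$ meets only members that were added before $S$. So the hyperedges $o_S$ are distinct, and $P(\mathcal C)$ is an exchange with $N(P(\mathcal C))=\mathcal S\subseteq A$. Its span lies within distance $2L$ of $\bigcup\mathcal C$, so its size is bounded. Every hyperedge $e\notin P(\mathcal C)$ with $z_e>0$ is disjoint from all hyperedges of $P(\mathcal C)$, since these have $z$-value 1.

First we show that every hyperedge is paid for.

**Lemma 3.3.** *Every $e\in E''$ satisfies $x_e\le\sum_{S\in N(e)}\tilde{\mathbb E}[p(S,e)X_e]$.*

*Proof.* By Lemma 2.1, it suffices to show that $\sum_Sp(S,e)\ge1$ whenever $z_e>0$. If $|N(e)\setminus A|\ge2$, then two members pay at least $1/2$ each.

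Suppose that $N(e)\setminus A=\{S\}$. If $e$ has a piece $C'\ne C(e,S)$, then $e$ is light and $N(C')\subseteq A$, so $P(\{C'\})$ clears $C'$. By $(\ast)$, $e$ is tied to $S$. So $S$ pays 1, unless $k\ge4$, $S$ is short, and $e$ meets an absorbed member. In that case $e$ receives at least $5/9+4/9$.

Finally, suppose that $N(e)\subseteq A$. By blocking, $e$ meets a member, so it has a piece $C$. As before, $C$ is heavy or live. If $e\notin P(\{C\})$, then $P(\{C\})\cup\{C\}$ is a matching that meets only $|P(\{C\})|$ members, contrary to Lemma 3.2. Hence $e=o_S$ for some absorbed $S$, which pays 1. $\square$

Next we bound the total payment of each member. We write $\mathbf 1[\cdot]$ for an indicator.

**Lemma 3.4.** *Every member $S$ satisfies*
$$\sum_{e\in E'':\,S\in N(e)}\tilde{\mathbb E}[p(S,e)X_e]\le\rho+\epsilon+k\,\mathbf 1[S\text{ improvable}]+k\,\tilde{\mathbb E}\,\mathbf 1[S\in A_{j+1}\setminus A_j].$$

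*Proof.* In the first two cases we prove the inequality for each $z$ and apply Lemma 2.1. The hyperedges meeting $S$ have total $z$-value at most $|S|$.

*Case 1: $S$ is full.* If $S$ is absorbed, then $z_{o_S}=1$. So $S$ pays 1 when $k=3$, and at most $1+4t/9\le\rho$ when $k\ge4$.

Suppose that $S$ is not absorbed. If no hyperedge of positive value is tied to $S$, it pays at most $k/2\le\rho$. Otherwise it pays at most $k$, and we let $e$ be a tied hyperedge with $z_e>0$. If $e$ is heavy, then $e\in O$, and so $S\in A_{j+1}\setminus A_j$. If $e$ is light, then $C=C(e,S)$ is live, and $P(\{C\})\cup\{C\}$ is an exchange that meets only full members. It lowers the potential by $k-d(C)\ge1$, so $S$ is improvable.

*Case 2: $S$ is short and $k=3$.* Let $K$ be the set of hyperedges of positive value that are tied to $S$, and let $D\le2$ be the value of the hyperedges meeting $S$. Then $S$ pays at most $(D+z(K))/2$.

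The pieces $C(e,S)$, $e\in K$, pairwise intersect. Indeed, if two of them, $C$ and $C'$, were disjoint, then $P(\{C,C'\})\cup\{C,C'\}$ would be a matching that meets only $|P(\{C,C'\})|+1$ members.

If $K$ contains a heavy hyperedge, that hyperedge has value 1 and is the only element of $K$. If the pieces share a vertex, then again $z(K)\le1$. In both situations $S$ pays at most $3/2$.

Otherwise the pieces are the three sides of a triangle. Since $S$ meets every side and $|S|\le2$, it is one of the sides. Let $z_1$ be the value of the hyperedges of $K$ whose piece is $S$. Then $D\le2-z_1$. The other hyperedges of $K$ contain the third corner, so $z(K)\le z_1+1$. Once more $S$ pays at most $3/2=\rho$.

*Case 3: $S$ is short and $k\ge4$.* Here the payments are constants, and their total is at most $k$. So we may assume that $S$ is not improvable. Let $F_1=\{e\in E'':N(e)=\{S\}\}$. The left side of the lemma is at most $\frac59d(S)+\frac49x(F_1)$.

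For $e\in F_1$, the empty exchange clears all pieces of $e$ other than $C(e,S)$. By $(\ast)$, the pieces $C(e,S)$, $e\in F_1$, are heavy or live. They meet no member except $S$, so by blocking they pairwise intersect. Let $y'_C$ be the total value of the hyperedges $e\in F_1$ with $C(e,S)=C$. Lemma 2.4 gives $h$ and a fractional matching on the short pieces, of total value $\omega$, such that $x(F_1)=h+(1-h)\omega$.

If $\omega=0$, the payment is at most $(5t+4)/9\le\rho$. Otherwise let $\eta$ be as in Lemma 2.3. Each of these short pieces $C$ forms an exchange $\{C\}$. Since $S$ is not improvable,
$$d(S)\le d(C)+\epsilon\le t-(1-h)\,\mathrm{ex}(C)+\epsilon .$$
Averaging over $C$ gives $d(S)\le t-(1-h)\eta+\epsilon$. The payment is therefore at most
$$h\cdot\frac{5t+4}9+(1-h)\cdot\frac{5(t-\eta)+4\omega}9+\epsilon .$$
For $t\ge3$ we have $c\le4/5$, so Lemma 2.3 gives $5(t-\eta)+4\omega\le9\rho$. Hence the payment is at most $\rho+\epsilon$. $\square$

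Sum Lemma 3.3 over all hyperedges of $E''$, and Lemma 3.4 over all members. By Lemma 3.2 and (3.2), we get $x(E'')\le(\rho+\epsilon+2k\epsilon)\nu$. With (3.1), this gives $x(E)\le(\rho+O(\epsilon))\nu$. Rescaling $\epsilon$ proves Theorem 1.1.

## 4 Integrality Gaps for the Weighted Problem

In this section $k\ge5$, and $x$ is a solution of the $r$-near-star LP. We first prove an inequality for every intersecting family of pieces. We then show that such inequalities allow a local rounding of the pieces. Finally we recover a matching of hyperedges.

**4.1 Rounding the Pieces.**

**Lemma 4.1.** *If $r>k/\tau$, then every intersecting family $K$ of pieces satisfies*
$$\sum_{C\in K}\frac{y_C}{2\rho-d(C)}\le1 .$$

*Proof.* Put $a=2\rho-t=t-2+\frac2t$. Since $t\ge4$, we have $a\ge\frac52$, $\rho\le\frac43a$ and $c\le\frac12$. Apply Lemma 2.4 with $y'=y$, and let $\lambda=1-h$. The full pieces contribute at most $h/(a-1)\le2h/3$. We may assume that $z\ne0$, and we take $\omega$ and $\eta$ from Lemma 2.3.

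For $0\le u\le t-\omega$ we have
$$\frac1{a+u}=\frac1a\Big(1-\frac u{a+u}\Big)\le\frac1a\Big(1-\frac u{2\rho-\omega}\Big).$$
Taking $u=\lambda\,\mathrm{ex}(C)$ shows that the short pieces contribute at most $\lambda\psi(\lambda)$, where
$$\psi(\lambda)=\frac\omega a\Big(1-\frac{\lambda\eta}{2\rho-\omega}\Big).$$

The function $(2\rho-\omega)(1-a/\omega)$ is concave for $\omega>0$. At $\omega=\rho$ it has value $t-\rho$ and slope $2a/\rho-1\ge\frac12$. Since $\omega\le\rho$, Lemma 2.3 gives
$$(2\rho-\omega)(1-a/\omega)\le t-\rho-\tfrac12(\rho-\omega)\le\eta .$$
This says that $\psi(1)\le1$. Also $\psi(0)\le\rho/a\le\frac43$. As $\psi$ is affine, $\psi(\lambda)\le1+h/3$. The whole sum is at most $\lambda+h/3+2h/3=1$. $\square$

The next lemma is about arbitrary graphs, with $\Gamma[\cdot]$ denoting closed neighbourhoods. A random independent set $I$ is *$R$-local* if the vertices carry independent random seeds, and the event $v\in I$ depends only on the seeds within distance $R$ of $v$.

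**Lemma 4.2.** *For all $\Delta$ and $\epsilon,\xi>0$ there is an $R$ with the following property. Let $G$ be a graph with $n$ vertices and maximum degree at most $\Delta$. Let $p:V(G)\to[0,1]$ satisfy $p(\Gamma[v])<2$ for all $v$, and put $q_v=p_v/(2-p(\Gamma[v]))$. If $q(K)\le1-\epsilon$ for every clique $K$, then there is an $R$-local random independent set whose marginals satisfy $\mu_v\le p_v$ and $\sum_v(p_v-\mu_v)\le\xi n$.*

*Proof.* We start from $I=\emptyset$ and improve $I$ in rounds, keeping the deficits $u_v=p_v-\mu_v$ nonnegative. The deficits are numbers, not random variables.

A *move* is an independent set $J$ of one or two vertices inside some closed neighbourhood. It replaces $I$ by $(I\setminus\Gamma[J])\cup J$, and its *gain* is $g_J=u(J)-u(I\cap\Gamma[J])$. Let $\mathcal G=\sum_J\mathbb E[\max(g_J,0)]$. Choose $B=B(\Delta)\ge1$ so that each vertex, and each set $\Gamma[J]$, meets $\Gamma[J']$ for at most $B$ moves $J'$. Let $\kappa\in(0,1)$ be fixed below.

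Suppose that $\mathcal G\ge\kappa n$. Mark each move independently with probability $\pi=\kappa/(2B^2)$. Apply every marked move of positive gain whose closed neighbourhood is disjoint from those of all other marked moves. Given $I$, a move of positive gain is applied with probability at least $\pi/2$, and the gains of the applied moves add. The new marginals $\mu'$ therefore satisfy
$$\sum_vu_v(\mu'_v-\mu_v)\ge\pi\kappa n/2,\qquad|\mu'_v-\mu_v|\le B\pi .$$
So $\sum_v(p_v-\mu_v)^2$ drops by at least $\pi\kappa n-B^2\pi^2n=\kappa^2n/(4B^2)$. If $\mu'_v>p_v$, delete $v$ independently with the probability needed to restore $\mu'_v=p_v$. This only lowers the sum.

The sum is initially at most $n$, so $\mathcal G<\kappa n$ after at most $4B^2/\kappa^2$ rounds. Each round increases the radius of dependence by a constant, which gives $R$.

It remains to bound the final deficits. Choose an integer $\beta\ge1$ with $(\Delta+1)2^{-\beta}\le\epsilon/2$. For $m\in I$ let $F(m)=\{v:I\cap\Gamma[v]=\{m\}\}$, and let $F_0=\{v:I\cap\Gamma[v]=\emptyset\}$. We have
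$$2-p(\Gamma[v])\le\mathbb E\big[2-|I\cap\Gamma[v]|\big]\le2\Pr[v\in F_0]+\Pr\big[|I\cap\Gamma[v]|=1\big].$$
Multiplying by $q_vu_v^\beta$ and summing gives
$$\sum_vp_vu_v^\beta\le\mathbb E\Big[2\sum_{v\in F_0}q_vu_v^\beta+\sum_{m\in I}\sum_{v\in F(m)}q_vu_v^\beta\Big].\tag{4.1}$$

For $v\in F_0$ we have $q_vu_v^\beta\le u_v=g_{\{v\}}$. For $m\in I$, let $g(m)$ be the largest gain of a move inside $F(m)$. It is nonnegative, since the move $\{m\}$ has gain zero. Put $U=u_m+g(m)\le2$. Every $v\in F(m)$ has $u_v\le U$, and those with $u_v>U/2$ form a clique. Thus
$$\sum_{v\in F(m)}q_vu_v^\beta\le(1-\epsilon)U^\beta+(\Delta+1)(U/2)^\beta\le\Big(1-\frac\epsilon2\Big)u_m^\beta+\beta2^\beta g(m).$$

The sets $F(m)$ are disjoint, so $\mathbb E\sum_mg(m)\le\mathcal G$. Substitute into (4.1), and use $\mu_v\le p_v$ and $u_v\le p_v$. We obtain
$$\frac\epsilon2\sum_vu_v^{\beta+1}\le(2+\beta2^\beta)\kappa n .$$
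For $\kappa$ small in terms of $\Delta,\epsilon,\xi$, this gives $\sum_vu_v^{\beta+1}\le\xi^{\beta+1}n$. By convexity, $\sum_vu_v\le\xi n$. $\square$

**4.2 Recovering the Hyperedges.** We use the following form of the Pippenger-Spencer theorem [PS89], due to Kahn.

**Theorem 4.3.** ([Kahn96]) *For all $k$ and $\epsilon>0$ there is an $\alpha>0$ such that the following holds for all large $D$. Consider a hypergraph with hyperedges of size at most $k$, where repetitions are allowed. If every vertex lies in at most $D$ hyperedges and every pair of vertices in at most $\alpha D$, then the hyperedges can be partitioned into at most $(1+\epsilon)D$ matchings.*

Suppose that a fractional matching $z$ gives every pair of vertices total value at most $\alpha$. Taking $\lfloor Dz_e\rfloor$ copies of each hyperedge and letting $D\to\infty$ shows that, for all weights $w\ge0$, some matching has weight at least $(1-\epsilon)\,w\cdot z$.

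*Proof of Theorem 1.2.* It suffices to find a matching of weight at least $(1/\rho-O(\epsilon))\,w\cdot x$.

*Step 1: bounding the weights.* This reduction is standard; a similar one appears in [HM26]. Discard the hyperedges of weight zero. With $b=1+k/\epsilon$, divide the rest into classes $w_e\in[b^i,b^{i+1})$. Delete the classes whose index lies in one residue class modulo $\lceil1/\epsilon\rceil$, chosen to cost at most $\epsilon\,w\cdot x$. The remaining runs of consecutive classes form groups, separated by factors of at least $b$.

Given a matching in each group, merge these matchings greedily, starting with the largest weights. A kept hyperedge $e$ excludes at most $k$ hyperedges from each lower group, of total weight at most $kw_e/(b-1)=\epsilon w_e$. So we may treat each group separately. After scaling, assume that $1\le w_e\le W$, where $W$ depends only on $k$ and $\epsilon$. Losing value $\epsilon x(E)/W$ now costs weight at most $\epsilon\,w\cdot x$, and we call such a loss *small*.

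*Step 2: choosing the pieces.* Apply Lemma 2.2 with $\epsilon/W$ in place of $\epsilon$. The intersection graph $G$ of the pieces has bounded degree and $n\le2^kx(E)/\tau$ vertices. Put $p=(1-\epsilon)y/\rho$. Then $p(\Gamma[C])\le d(C)/\rho<2$, and Lemma 4.1 gives the clique condition of Lemma 4.2. We obtain an $R$-local random matching $I$ of pieces, with marginals $\mu$.

Let $\theta=(1-2\epsilon)/\rho$. Call a piece *bad* if $y_C<\gamma$ or $\mu_C<\theta y_C$. In the latter case $p_C-\mu_C>\epsilon y_C/\rho$. The bad pieces thus have total value at most $(\gamma+\rho\xi/\epsilon)n$. Choose $\gamma,\xi\in(0,1)$, depending only on $k,\epsilon,\tau$, so that this is small. Then $R$ is bounded.

Discard the hyperedges with a bad piece, and remove the bad pieces from $I$. Delete the other pieces from $I$ independently, so that $\mu_C=\theta y_C$ exactly. Also discard the hyperedges having two pieces at distance at most $2R$ in $G$. By (2.1), this loss is small when $\sigma$ is small. Let $E''$ be the set of remaining hyperedges. Each heavy $e\in E''$ lies in $I$ with probability $\theta x_e$.

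*Step 3: the light hyperedges.* For a piece $C$ that is not bad, let $\zeta_C=\mathbf 1[C\in I]/\mu_C$. For light $e\in E''$, put
$$z_e=\theta x_e\prod_{C\text{ a piece of }e}\zeta_C .$$
The factors are independent, so $\mathbb E[z_e]=\theta x_e$. Any product of at most $k$ such factors is at most $\Lambda=(\theta\gamma)^{-k}$. For a short piece $C$ that is not bad,
$$z(E_C\cap E'')\le Y_C:=\sum_{e\in E_C\cap E''}\frac{x_e}{y_C}\prod_{C'\ne C\text{ a piece of }e}\zeta_{C'},\qquad \mathbb E[Y_C]\le1 .$$

The terms of $e$ and $e'$ in $Y_C$ are independent, unless $e$ and $e'$ have pieces other than $C$ at distance at most $2R$. For fixed $e$, (2.1) shows that these $e'$ have total value at most $B\sigma$, where $B$ is bounded. Hence $\operatorname{Var}Y_C\le\Lambda^2B\sigma/\gamma$.

For each $C$ in turn, decrease $z$ on $E_C\cap E''$, if necessary, until its total there is at most 1. The expected total decrease is at most
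$$\sum_C\mathbb E\big[\max(Y_C-1,0)\big]\le n\Lambda\sqrt{B\sigma/\gamma},$$
which is small when $\sigma$ is small.

Now contract every piece in $I$ to a single vertex. A light hyperedge with $z_e>0$ consists of pieces in $I$ and loose vertices. So two such hyperedges are disjoint exactly when their contractions are disjoint, and all of them avoid the heavy hyperedges in $I$. After contraction, each piece carries $z$-value at most 1. By item 3 of Lemma 2.2 and by (2.1), each loose vertex and each pair of vertices carries at most $\Lambda\sigma\le\min(\alpha,1)$.

Theorem 4.3 therefore gives a matching of light hyperedges of weight at least $(1-\epsilon)\,w\cdot z$. Add the heavy hyperedges in $I$. The expected weight of the resulting matching is at least
$$(1-\epsilon)\,\theta\sum_{e\in E''}w_ex_e-\epsilon\,w\cdot x\ \ge\ \Big(\frac1\rho-O(\epsilon)\Big)\,w\cdot x .$$
Rescaling $\epsilon$ proves Theorem 1.2. $\square$

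## Concluding Remarks

We have shown that, in the unweighted problem, the Sherali-Adams hierarchy brings the gap for $k$-uniform hypergraphs down to the standard bound for $(k-1)$-uniform hypergraphs. The instances of Chan and Lau are therefore extremal in the limit whenever they exist.

Our weighted result does not cover $k=3$ and $k=4$. For $k=3$ it would require a counterpart, relative to the relaxation, of the recent $(\frac32+\epsilon)$-approximation in [WYY26]. For $k$-partite hypergraphs with $k\ge4$, it remains open whether the term $\frac1{k-1}$ can be removed. Finally, the separation of scales in Lemma 2.2 makes our number of rounds very large. It would be interesting to know whether $O_k(1/\epsilon)$ rounds suffice, as they do for graphs [MS09].
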